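# WHAT A MEDIAN TREE CAN SEE: A SHARP SMOOTHNESS THRESHOLD FOR THE NODE CHI-SQUARE TEST

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tree-structured predictor of Michel, Hero and Badel cuts each cell of a $p$-dimensional state space at its $p$ coordinate medians, and stops when a Chi-square test finds the $2^p$ children equally occupied. We ask what has been certified about the signal if *every* node, at every depth, passes this test. For Hölder continuous log-densities in the Sobolev space $H^s$, the answer changes at

$$s_*=2+\log_4\lambda\approx1.6535,$$

where $\lambda$ is the root in $(1/2,1)$ of $64\lambda^3+16\lambda^2-36\lambda+1$. The threshold is the same for all $p\ge2$. If $s\ge s_*$, the coordinates of the state must be independent. For every $s<s_*$ there are stationary signals, predictable with arbitrarily small error, for which every node is exactly balanced. For $s_*<s\le2$ we also find the exact exponential rate at which looking deeper into the tree exposes dependence.

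**Keywords:** regression trees, median splitting, tests of independence, non-linear prediction, Sobolev smoothness, Riccati equation.

## 1 Introduction

Several methods of non-linear signal analysis subdivide the state space until a local test finds no more structure. They include the mutual information estimators of Fraser and Swinney [5] and of Darbellay and Vajda [2], and the predictor of Michel, Hero and Badel [9]. The last of these splits a cell at all of its coordinate medians at once, so that the split itself supplies the table to be tested. For $p=2$ this is the quadrant table of Blomqvist [1].

A single such test is easily fooled by a symmetric pattern, as are other greedy criteria [3]. The usual remedy is to look several levels ahead, or to grow the whole tree and then prune it. This presumes that dependence missed at one node appears at some other node. Here we determine when that is true for the separable splitting rule of [9]. The results, and their relation to earlier work, are as follows.

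1. A tree that is balanced at every node certifies independence in $H^s$ if and only if $s\ge s_*$. The closest results known to us are those of Ma and Mao [8] and Gorsky and Ma [6]. They characterize independence, without smoothness assumptions, by unit odds ratios on the dyadic boxes of *all* aspect ratios. A tree supplies only one nested family of boxes, and this family depends on the density. For twice continuously differentiable densities, a Taylor expansion shows that one family suffices, since it recovers the local dependence function of Holland and Wang [7]. Our threshold lies strictly below two derivatives, where that function is only a distribution.

2. Below the threshold, one fixed continuous density can hide almost deterministic dynamics at all depths. Rapid oscillation is known to hide dependence at any prescribed finite number of scales; see Zhang [12]. We start from such an example and correct it at all the remaining scales.

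3. For $s_*<s\le2$, the largest mutual information that can be hidden from the first $n$ levels, under a fixed smoothness bound, is $4^{-n(s-s_*)+o(n)}$.

4. The constant $\lambda$ is the best rate at which the tent functions attached to the nodes can cancel a polynomial in mean square. Approximation level by level with the dilates and translates of one function is an idea of Filippov and Oswald [4]. We optimize over all levels jointly, using the Riccati method of linear-quadratic control.

Section 2 defines the tree. Section 3 derives the exponent and gives the positive result, and Section 4 describes the counterexamples. Section 5 treats trees grown from data and fixed dyadic partitions. The formal statements and proofs are in the Appendix.

## 2 Problem statement

### 2.1 Signal model

Let $x(n)$ be a stationary signal in $[0,1]$, and let $p\ge2$. Suppose that the state vector

$$\mathbf X(n)=[x(n),\dots,x(n-p+1)]^T$$

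has density $f=e^u$ on $\Omega=[0,1]^p$. We call $f$ *regular* if $u$ belongs to the Hölder space $C^\gamma(\Omega)$ for some $\gamma\in(0,1/2]$. For $p\le3$ this is automatic when $u\in H^s(\Omega)$ with $s>3/2$.

The coordinates are independent exactly when $u$ is *additive*, that is, a sum of functions of one coordinate each. We measure dependence by the mutual information

$$I(f)=\int f\log\frac{f}{f_1\cdots f_p},$$

where the $f_i$ are the marginal densities.

### 2.2 Balanced trees

The *median tree* of $f$ has root $\Omega$, at depth $0$. Each cell $Q$ is cut into $2^p$ children at the coordinate medians of $f$ restricted to $Q$. A node is *balanced* if its children have equal probability, which is the null hypothesis tested in [9].

We call $f$ *balanced to depth $n$* if all nodes of depth less than $n$ are balanced, and *balanced* if all nodes are. These properties are invariant under increasing transformations of the individual coordinates. Every product density is balanced. Our question is the converse.

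Fix two coordinates $i<j$. Their cuts divide $Q$ into four quarters $Q_{\epsilon\delta}$, with $\epsilon,\delta=\pm1$. Writing $\operatorname{av}$ for the Lebesgue average, put

$$L_Q(u)=\sum_{\epsilon,\delta}\epsilon\delta\,\log\operatorname{av}_{Q_{\epsilon\delta}}e^u,\qquad D_Q(u)=\sum_{\epsilon,\delta}\epsilon\delta\,\operatorname{av}_{Q_{\epsilon\delta}}u. \tag{1}$$

The volumes cancel in $L_Q$, so it is the log odds ratio of the four quarters. It vanishes at a balanced node, and $D_Q$ is its linearization. Both vanish on additive functions.

Let $\Lambda_Q$ be the function supported on $Q$ which is the product of two tents of height one, in $x_i$ and $x_j$. Each tent peaks at the cut and vanishes at the ends of the corresponding side. If these sides have lengths $h_i,h_j$, then integration by parts gives, for $u\in C^2$,

$$\int(\partial_i\partial_ju)\,\Lambda_Q=\frac{|Q|}{h_ih_j}\,D_Q(u). \tag{2}$$

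## 3 Dependence the Tree Must Detect

### 3.1 The Critical Exponent

By (2), balance says approximately that $\partial_i\partial_ju$ annihilates every $\Lambda_Q$. This leads us to ask how well these tents approximate other test functions.

On $[-1,1]^2$ let

$$\phi=a_0+a_1x+a_2y+a_3xy,\qquad \Lambda=(1-|x|)(1-|y|).$$

On the quadrant with signs $(\epsilon,\delta)$, substitute $x=(\epsilon+x')/2$ and $y=(\delta+y')/2$. Then $\phi+4\beta\Lambda$ becomes a bilinear polynomial $\phi_{\epsilon\delta}(x',y')$ with coefficients

$$a_0+\beta+\frac{\epsilon a_1+\delta a_2}{2}+\frac{\epsilon\delta a_3}{4},\qquad \frac{a_1}{2}+\frac{\delta a_3}{4}-\epsilon\beta,\qquad \frac{a_2}{2}+\frac{\epsilon a_3}{4}-\delta\beta,\qquad \frac{a_3}{4}+\epsilon\delta\beta.$$

For the quadratic form $q(\phi)=a_0^2+\mu(a_1^2+a_2^2)+\nu a_3^2$, averaging over the signs gives

$$\frac14\sum_{\epsilon,\delta}q(\phi_{\epsilon\delta})=(a_0+\beta)^2+(2\mu+\nu)\beta^2+\frac{1+\mu}{4}(a_1^2+a_2^2)+\frac{1+2\mu+\nu}{16}a_3^2.$$

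Let $\lambda\approx0.6185$ be the unique root in $(1/2,1)$ of

$$64\lambda^3+16\lambda^2-36\lambda+1=0, \tag{3}$$

and choose $\mu=1/(4\lambda-1)$ and $\nu=1/(16\lambda(1-\lambda))$. Equation (3) then says that $1+2\mu+\nu=1/(1-\lambda)$. Completing the square yields

$$\frac14\sum_{\epsilon,\delta}q(\phi_{\epsilon\delta})=\lambda\,q(\phi)+\frac{\big(\beta+(1-\lambda)a_0\big)^2}{1-\lambda}. \tag{4}$$

Thus one level of tents can multiply the squared error by $\lambda$, and cannot do better. The first of these facts gives the positive result, and the second gives the counterexamples. We set

$$\theta=\sqrt\lambda=2^{s_*-2},$$

and note that $3/2<s_*<2$.

### 3.2 A Bound on the Hidden Information

Theorem 1 of the Appendix shows that **a regular balanced density with $\log f\in H^{s_*}$ is a product density**. It also covers finite look-ahead. If $s_*\le s\le2$ and $f$ is balanced to depth $n$, then

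$$I(f)\le C\,4^{-n(s-s_*)}\,\|\log f\|_{H^s}^2. \tag{5}$$

For $s=2$ the factor is $\lambda^n$.

## 4 Dependence the Tree Cannot Detect

Let $\kappa$ be a smooth positive 1-periodic function with $\int_0^1\kappa=1$. Consider the noisy expanding map

$$x(n)=Mx(n-1)+e(n)\pmod 1,\qquad M=2^K,$$

where the $e(n)$ are independent with density $\kappa$ on $[-1/2,1/2]$. Two successive values have density $\kappa(y-Mx)$. This density is balanced to depth $K$, because each dyadic square of side $1/M$ has probability $M^{-2}$. If $\kappa$ is not constant, Theorem 1 says that some deeper node is unbalanced.

Theorem 2 removes all these deeper imbalances by a small perturbation. For every $s<s_*$ and all large $K$, there is an **exactly balanced** regular density with uniform marginals such that

$$\log f\in H^s,\qquad f(x,y)=\kappa(y-Mx)\big(1+O(1/M)\big)\quad\text{uniformly}. \tag{6}$$

The construction adds to $\log f$ one smooth bump per node. Each bump corrects its own node and disturbs its descendants. Identity (4) allows it to be shaped so that the disturbance is smaller than the correction, measured at any smoothness below $s_*$.

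Stopping the construction after $n$ levels shows that the exponent in (5) is exact. Fix $\gamma$, $B>0$ and $s_*<s\le2$. Let $I_n$ be the supremum of $I(f)$ over densities that are balanced to depth $n$ and satisfy $\|\log f\|_{C^\gamma}+\|\log f\|_{H^s}\le B$. Then

$$\lim_{n\to\infty}I_n^{1/n}=4^{-(s-s_*)}. \tag{7}$$

## 5 Examples and Applications

### 5.1 Trees Grown from Data

Grow the full tree from $\mathbf X(1),\dots,\mathbf X(N)$, using sample medians. At a cell containing $N_Q\ge1$ points, Pearson's statistic is

$$\chi_Q^2=\sum_{Q'\text{ child of }Q}\frac{(N_{Q'}-2^{-p}N_Q)^2}{2^{-p}N_Q}.$$

Suppose that $f$ is regular and that the $\beta$-mixing coefficients of the signal decay exponentially. Theorem 3 shows that, with probability tending to one,

$$\max_Q\chi^2_Q\le C\log^4N\ \text{ if $f$ is balanced},\qquad \max_Q\chi_Q^2\ge cN\ \text{ otherwise}. \tag{8}$$

Now allow unlimited look-ahead: retain a split whenever that node or any descendant has $\chi^2>t_N$, where $t_N/\log^4N\to\infty$ and $t_N/N\to0$. If $\log f\in H^{s_*}$, this rule asymptotically returns the root alone exactly when the coordinates are independent.

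### 5.2 A Predictable Signal That Is Pruned to the Root

Use (6) as a transition density. The resulting stationary Markov chain has uniform marginals. It mixes exponentially because $f$ is bounded below. By (8), the pruned tree is the root alone with probability tending to one. Its predictor is then constant, with mean squared error at least $1/12$ on independent test data.

Compare the predictor $Mx(n-1)\bmod1$. For $\xi$ uniform on $[0,1]$ and fixed $|e|\le1/2$, the mean square of $((\xi+e)\bmod1)-\xi$ is $|e|(1-|e|)$. This predictor therefore has mean squared error at most

$$\big(1+O(1/M)\big)\int_{-1/2}^{1/2}|e|\,\kappa(e)\,de,$$

which is arbitrarily small for suitable $\kappa$ and $M$.

For $p>2$, interleave $p-1$ independent copies of the chain. The signal is stationary, and its state density is $f(x_p,x_1)$. The other coordinates are independent and uniform in every cell, so this density is also balanced, and the same conclusions hold.

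### 5.3 Dyadic Squares and Haar Coefficients

The same threshold governs the fixed windows of [8] when only squares are scanned. For $u\in H^s([0,1]^2)$ with $s>1$, consider two conditions:

- **(i)** $e^u$ has odds ratio one on every dyadic square.
- **(ii)** Every diagonal Haar wavelet coefficient of $u$ vanishes, that is, $D_Q(u)=0$ on every dyadic square.

By Corollary 1, each condition forces $u$ to be additive if and only if $s\ge s_*$.

## 6 Conclusions

Taken together, the node tests of the $2^p$-ary median tree test for independence, provided the log-density has $s_*\approx1.6535$ derivatives in mean square. With any less smoothness, every node can be exactly balanced for an almost deterministic signal.

These results concern the separable splitting rule. They do not cover the SVD and Schur trees of [9], whose cells are not boxes. The threshold in the Hölder scale also remains open; Sobolev embedding places it between $s_*-1$ and $s_*$.

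## Appendix

We use the following standard facts about $H^s$ on a $d$-dimensional cube, for $0\le s\le2$ [10]:

- Smooth functions are dense, and a single extension operator to $\mathbb R^d$ is bounded for all these $s$.
- The space is invariant under $C^2$ diffeomorphisms.
- It embeds compactly in $C^r$ for $0\le r<s-d/2$.
- For $s>d/2$ it is closed under composition with smooth functions.

The letters $c,C$ denote positive constants that do not depend on the depth or the cell. The set of cells of depth $k$ is $\mathcal T_k$.

### A. Rigidity

**Theorem 1** *Let $f=e^u$ be regular, with $u\in H^s(\Omega)$ and $s_*\le s\le2$.*

*(a) If $f$ is balanced, it is a product density.*

*(b) If $f$ is balanced to depth $n$, then (5) holds, with $C$ depending only on $p,s,\gamma$ and an upper bound for $\|u\|_{C^\gamma}$.*

The proof uses three lemmas. On a cell $Q$, write $u=a_Q+v_Q$, where $a_Q$ is the $L^2(Q)$ projection of $u$ onto the additive functions. Explicitly, $a_Q$ is the sum of the $p$ averages of $u$ over all coordinates but one, minus $(p-1)\operatorname{av}_Qu$. Put

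$$R_k^2=\sum_{Q\in\mathcal T_k}\|v_Q\|_{L^2(Q)}^2,\qquad \omega_k=2^{-\gamma k}.$$

**Lemma 1** *Every side of a cell $Q\in\mathcal T_k$ has length between $c2^{-k}$ and $C2^{-k}$. Moreover $\operatorname{osc}_Qu\le C\omega_k$, and every cut of $Q$ has relative position within $C\omega_k$ of $1/2$. Finally, $cR_0^2\le I(f)\le CR_0^2$.*

*Proof of Lemma 1*

If $\operatorname{osc}_Qu\le\omega$, the relative position $\alpha$ of a median satisfies $e^{-\omega}\le\alpha/(1-\alpha)\le e^{\omega}$. Hence

$$|\alpha-\tfrac12|\le\tfrac12\tanh(\omega/2)\le\omega/4. \tag{9}$$

Since $u$ is bounded, diameters decrease geometrically. By Hölder continuity, so do the oscillations. The deviations in (9) are therefore uniformly summable along branches, which gives the side lengths. The bounds involving $\omega_k$ follow.

For densities $f,f'$ with bounded logarithms, put $d=\log(f/f')$. Then $\int fd=\int f(e^{-d}-1+d)$ is comparable to $\|d\|_2^2$. Taking $f'=f_1\cdots f_p$ gives the lower bound on $I(f)$.

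This choice of $f'$ minimizes $\int fd$ among product densities. Taking instead $f'$ proportional to $e^{a_\Omega}$ gives the upper bound, since $|\log\int e^{a_\Omega}|\le CR_0$. □

**Lemma 2** *If all nodes of depth $k$ are balanced, then for each pair of coordinates*

$$\sum_{Q\in\mathcal T_k}|Q|\,D_Q(u)^2\le C\omega_k^2R_k^2.$$

*Proof of Lemma 2*

Since $L_Q(u)=L_Q(a_Q)=0$, differentiation along $a_Q+tv_Q$ gives

$$0=\int_0^1\sum_{\epsilon,\delta}\epsilon\delta\,\frac{\operatorname{av}_{Q_{\epsilon\delta}}\big(v_Qe^{a_Q+tv_Q}\big)}{\operatorname{av}_{Q_{\epsilon\delta}}e^{a_Q+tv_Q}}\,dt.$$

The exponent equals $(1-t)a_Q+tu$, so its oscillation is at most $p\operatorname{osc}_Qu\le C\omega_k$. Each quotient therefore differs from $\operatorname{av}_{Q_{\epsilon\delta}}v_Q$ by at most $C\omega_k\operatorname{av}_Q|v_Q|$. Thus

$$|D_Q(u)|=|D_Q(v_Q)|\le C\omega_k\operatorname{av}_Q|v_Q|.$$

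Apply the Cauchy–Schwarz inequality and sum over $Q$. □

For a pair $i<j$, let $V_k$ be the space of functions that lie in $\operatorname{span}\{1,x_i,x_j,x_ix_j\}$ on each cell of $\mathcal T_k$. These spaces increase with $k$. Define

$$[\phi]_k^2=\sum_{Q\in\mathcal T_k}|Q|\,q(\phi|_Q),$$

where $q$ is evaluated after rescaling $Q$ to $[-1,1]^p$. This norm is equivalent to the $L^2$ norm, with absolute constants. Set

$$Z_k=\sum_{i<j}\ \sup\big\{\langle\partial_i\partial_ju,\phi\rangle:\ \phi\in V_k,\ [\phi]_k\le1\big\}.$$

In the next lemma the cells are held fixed while $u$ varies.

**Lemma 3** *Let $3/2<s\le2$. The pairings defining $Z_k$ extend continuously from smooth $u$ to $u\in H^s$, and*

$$Z_k\le C2^{k(2-s)}\|u\|_{H^s}, \tag{10}$$

$$R_k\le C\sum_{l\ge k}2^{-k-l}Z_l. \tag{11}$$

*If $s<2$, then also $Z_k=o(2^{k(2-s)})$.*

*Proof of Lemma 3*

Extend $\phi\in V_k$ by zero to $\mathbb R^p$. Then

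$$\|\phi(\cdot+y)-\phi\|_2^2\le C\min(1,2^k|y|)\,\|\phi\|_2^2.$$

For $|y|\le2^{-k}$, this follows on one cell by scaling, and in general by bounded overlap. For larger $|y|$ it is trivial. Integration against $|y|^{-p-2t}$ gives

$$\|\phi\|_{H^t(\mathbb R^p)}\le C2^{kt}\|\phi\|_2\qquad(0<t<1/2),$$

and the same holds for $t=0$. Take $t=2-s$, extend $u$ to $\mathbb R^p$, and apply Plancherel's theorem. This proves (10) for smooth $u$, and hence the continuous extension. Formula (2) extends with it.

The quantity $Z_k$ is a seminorm in $u$, and it is bounded in $k$ when $u$ is smooth. The little-$o$ statement therefore follows from (10) by density.

By (10), both sides of (11) are continuous on $H^s$, so we may assume that $u$ is smooth. Consider first the unit cube. Expand $u=\sum_m\hat u_me_m$ in the orthonormal basis with $e_m$ proportional to $\prod_r\cos(\pi m_rx_r)$. The function $v_\Omega$ consists of the terms for which $m$ has at least two non-zero entries.

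Assign to each such $m$ a pair $i<j$ with $m_im_j>0$ that includes a largest entry of $m$. Let $\tilde e_m$ be $e_m$ with sines replacing cosines in these two coordinates. Put

$$\phi_{ij}=\sum_{m\text{ assigned to }(i,j)}\frac{\hat u_m\tilde e_m}{\pi^2m_im_j}.$$

Since $m_im_j\ge\max_rm_r$, we have $\|\phi_{ij}\|_{H^1}\le C\|v_\Omega\|_2$. Integrating each term by parts, with no boundary contributions, gives

$$\sum_{i<j}\langle\partial_i\partial_ju,\phi_{ij}\rangle=\|v_\Omega\|_2^2.$$

Rescale this argument to every cell of $\mathcal T_k$ and sum. We obtain

$$R_k\le C4^{-k}\sum_{i<j}\sup_\phi\langle\partial_i\partial_ju,\phi\rangle,$$

where $\phi$ is in $H^1$ on each cell and satisfies $\|\phi\|_2^2+4^{-k}\sum_Q\|\nabla\phi\|_{L^2(Q)}^2\le1$.

Let $E_l$ denote averaging over the cells of $\mathcal T_l$. In $L^2$,

$$\phi=E_k\phi+\sum_{l>k}(E_l-E_{l-1})\phi.$$

The term of index $l$ belongs to $V_l$. By Poincaré's inequality its norm is at most $C2^{k-l}$. This proves (11). □

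*Proof of Theorem 1*

Suppose the nodes of depth $k$ are balanced. Fix a pair of coordinates and $\phi\in V_k$. Put

$$\psi=\sum_{Q\in\mathcal T_k}b_Q\Lambda_Q,\qquad b_Q=-4(1-\lambda)\,a_0(\phi|_Q).$$

Then $\phi+\psi\in V_{k+1}$ and $\sum|Q|b_Q^2\le C[\phi]_k^2$.

The contribution of $Q$ to $[\phi+\psi]_{k+1}^2$ is $|Q|$ times a quadratic form in the four coefficients of $\phi|_Q$. This form depends polynomially on the two relative cut positions. By (4), it equals $\lambda q$ when both positions are $1/2$. Lemma 1 therefore gives

$$[\phi+\psi]_{k+1}\le\theta(1+C\omega_k)[\phi]_k.$$

By (2) and Lemma 2,

$$|\langle\partial_i\partial_ju,\psi\rangle|\le C4^k\omega_kR_k[\phi]_k.$$

Writing $\phi=(\phi+\psi)-\psi$ and using (11), we find

$$Z_k\le\theta(1+C\omega_k)Z_{k+1}+C\omega_k\sum_{l\ge k}2^{k-l}Z_l.$$

Put $y_k=\theta^kZ_k$ and $Y_k=\sup_{l\ge k}y_l$. By (10),

$$Y_n\le C2^{-n(s-s_*)}\|u\|_{H^s}.$$

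Also $Y_n\to0$, even when $s=s_*$, by the last statement of Lemma 3. Since $2\theta>1$, the inequality for $Z_k$ implies

$$y_k\le y_{k+1}+C_1\omega_kY_k. \tag{12}$$

Choose $k_0$ with $C_1\sum_{k\ge k_0}\omega_k\le1/2$, and let $f$ be balanced to depth $n$. Summing (12) gives $y_k\le Y_n+Y_{k_0}/2$ for $k_0\le k<n$. The same bound is trivial for $k\ge n$. Thus $Y_{k_0}\le2Y_n$.

Since the spaces $V_k$ are nested, $Z_k\le CZ_{k_0}$ for $k<k_0$. Hence (11) gives $R_0\le CY_n$, and Lemma 1 gives $I(f)\le CY_n^2$. This proves (b). Letting $n\to\infty$ proves (a). □

### B. Construction of Balanced Densities

**Theorem 2** *(a) Let $s<s_*$, and let $\kappa$ be as in Section 4. For every sufficiently large power of two $M$, there is a regular balanced density on $[0,1]^2$ with uniform marginals that satisfies (6).*

*(b) The limit (7) holds for every $p\ge2$.*

In the next two lemmas $p=2$. For an array $\mathbf c=(c_Q)$ indexed by nodes, let $|\mathbf c|_k$ be its $\ell^2$ norm at depth $k$. For a given $\sigma$, put

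$$\|\mathbf c\|=\sum_{k\ge0}2^{k(\sigma-1)}|\mathbf c|_k.$$

Write $D(u)$ and $L(u)$ for the arrays in (1), and $\mathbf 1_\Omega$ for the array equal to one at the root and zero elsewhere.

**Lemma 4** *Let $\sigma<s_*$. There is a smooth $w$, compactly supported in $(0,1)^2$, such that $\int w=0$ and, on the tree of dyadic squares, $\|D(w)-\mathbf 1_\Omega\|\le1/4$.*

*Proof of Lemma 4*

Let $\phi$ be bilinear on $\Omega$, and let $\psi$ be any linear combination of dyadic tents of depth less than $m$. Applying (4) at each level gives

$$[\phi+\psi]_m\ge\theta^m[\phi]_0.$$

The map sending $\phi+\psi$ to the coefficient of $xy$ in $\phi$ is therefore a well-defined linear functional, of $L^2$ norm at most $C\theta^{-m}$. Represent it by a function $\zeta$. Then

$$\|\zeta\|_2\le C\theta^{-m},\qquad\langle\zeta,xy\rangle=1,$$

and $\zeta$ is orthogonal to $1,x,y$ and to all tents of depth less than $m$. These are finitely many linear conditions. By density, after doubling $C$, we may take $\zeta$ smooth and compactly supported in $(0,1)^2$.

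Define

$$G(x,y)=\sum_{a,b\in\{0,1\}}(-1)^{a+b}\zeta(2x-a,2y-b),\qquad w(x,y)=\int_0^x\!\!\int_0^yG.$$

The integral of $G$ along every horizontal or vertical line is zero. Thus $w$ has compact support in the open square.

In the local coordinates of the four quadrants, the mixed coefficient of $(1-x)(1-y)$ is the same. Hence $\int w=\langle G,(1-x)(1-y)\rangle=0$. The mixed coefficient of $\Lambda_\Omega$ is $(-1)^{a+b}$, so (2) gives $D_\Omega(w)=1$.

Orthogonality gives $D_Q(w)=0$ at depths $1,\dots,m$. At any depth $k$, (2) and the Cauchy–Schwarz inequality give $|D(w)|_k\le2^{-k}\|G\|_2$. Therefore

$$\|D(w)-\mathbf 1_\Omega\|\le C\theta^{-m}\sum_{k>m}2^{k(\sigma-2)}\le C2^{m(\sigma-s_*)}.$$

Choose $m$ large. □

**Lemma 5** *Let $3/2<s_0<s_*$. There are $\tau_0,C>0$ with the following property. Suppose $\|v\|_{C^2(\Omega)}\le\tau\le\tau_0$ and $n\in\{1,2,\dots,\infty\}$. Then there is a continuous $z$ on $\mathbb R^2$, vanishing outside $(0,1)^2$, such that*

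$$\|z\|_\infty+\|z\|_{H^{s_0}}\le C\tau,\qquad\int_\Omega e^{v+z}=\int_\Omega e^v,$$

*and the density proportional to $e^{v+z}$ is balanced to depth $n$. For finite $n$, also $\|z\|_{H^s}\le C\tau2^{n(s-s_0)}$ whenever $s_0\le s\le2$.*

*Proof of Lemma 5*

The medians move when the density is changed, so we solve for the cuts and the corrections together. Fix $\sigma\in(s_0,s_*)$, and take $w$ from Lemma 4. Fix also a smooth $w_0$ with compact support in $(0,1)^2$ and integral one.

A *grid* $\boldsymbol\alpha$ assigns two relative cut positions in $[\frac12-\eta,\frac12+\eta]$ to each node of the infinite quadtree. It determines a rectangle $Q$ for each node, and hence the arrays $D$ and $L$. Let $w_Q$ be $w$ rescaled to $Q$, with unchanged height. We seek

$$z=bw_0+\sum_Qc_Qw_Q,\qquad u=v+z.$$

Take $\eta>0$ small enough that

$$2^\sigma(\tfrac12+\eta)^2<1,\qquad(1+2\eta)(1-2\eta)^{-2}\le2^{\sigma-s_0}. \tag{13}$$

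*Step 1: the linear terms.* Let $\Delta_j(\eta)$ be the supremum of $|D(w)-\mathbf 1_\Omega|_j$ over all grids. Each $\Delta_j$ involves only finitely many cuts, so $\Delta_j(\eta)\to\Delta_j(0)$ as $\eta\to0$.

By (2), $|D_Q(w)|\le C|Q|$, and so $\Delta_j(\eta)\le C2^j(\frac12+\eta)^{2j}$. By (13), Lemma 4 and dominated convergence, we can decrease $\eta$ so that

$$\sum_j2^{j(\sigma-1)}\Delta_j(\eta)\le\tfrac12.$$

Because $w_Q$ has mean zero and support in $Q$, we have $D_{Q'}(w_Q)=0$ unless $Q'\subseteq Q$. The subtree below $Q$ is itself a rescaled grid. Thus the bumps of depth $k$ contribute at most $\Delta_j(\eta)|\mathbf c|_k$ to the norm of $D(\sum c_Qw_Q)-\mathbf c$ at depth $k+j$. Summing gives

$$\Big\|D\Big(\sum c_Qw_Q\Big)-\mathbf c\Big\|\le\tfrac12\|\mathbf c\|. \tag{14}$$

For $|b|\le\tau$, (2) and (13) also give

$$\|D(v+bw_0)\|\le C_0\tau. \tag{15}$$

*Step 2: the non-linear term.* Assume $|b|\le\tau$ and $\|\mathbf c\|\le4C_0\tau$. The series for $z$ converges uniformly, also with respect to the parameters, and $\|u\|_\infty\le C\tau$.

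Put $\vartheta=\sqrt2(\frac12+\eta)<1$ and $z_j=\sum_{Q\in\mathcal T_j}c_Qw_Q$. We claim that

$$\Big(\sum_{Q\in\mathcal T_k}(\operatorname{osc}_Qz_j)^4\Big)^{1/4}\le C\vartheta^{k-j}|\mathbf c|_j.$$

If $j\le k$, a cell $Q'\in\mathcal T_j$ contains $4^{k-j}$ cells of depth $k$. On each of them the oscillation is at most $C|c_{Q'}|(\frac12+\eta)^{k-j}$, which gives the claim. If $j>k$, then $\operatorname{osc}_Qz_j$ is at most $C$ times the largest $|c_{Q'}|$ with $Q'\in\mathcal T_j$ inside $Q$. The left side is then at most $C|\mathbf c|_j$, which suffices.

Since $\sigma>3/2$, we have $\vartheta^{-1}\le2^{\sigma-1}$. Sum over $j$, treating $v+bw_0$ as a term of depth zero. The oscillations of $u$ at depth $k$ then have $\ell^4$ norm at most $C\tau\vartheta^k$.

Hoeffding's lemma gives $0\le\log\operatorname{av}e^u-\operatorname{av}u\le(\operatorname{osc}u)^2/8$ on each quarter. Consequently, by (13),

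$$\|L(u)-D(u)\|\le C\tau^2\sum_k2^{k(\sigma-1)}\vartheta^{2k}\le C\tau^2. \tag{16}$$

*Step 3: a fixed point.* Let $\mathcal K$ consist of the triples $(\boldsymbol\alpha,b,\mathbf c)$ in which $\boldsymbol\alpha$ is a grid, $|b|\le\tau$, $\|\mathbf c\|\le4C_0\tau$, and $c_Q=0$ at depths $n$ and greater. This set is convex. It is closed and bounded in each coordinate, hence compact in the product topology.

Define a new triple as follows. Let $\alpha'_Q$ give the relative positions of the medians of $e^u$ in $Q$, and put

$$b'=b-\int_\Omega(e^u-e^v),\qquad c'_Q=c_Q-L_Q(u)\quad\text{at depths less than }n.$$

The remaining $c'_Q$ are zero. Since $u$ depends continuously on the triple in the uniform norm, this map is continuous.

For small $\tau_0$ it maps $\mathcal K$ into itself:

- By (9), $\boldsymbol\alpha'$ is a grid.
- Since $\int z=b$, we have $|b'|\le C\tau^2\le\tau$.
- By (14)–(16), $\|\mathbf c'\|\le3C_0\tau+C\tau^2\le4C_0\tau$.

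By the Schauder–Tychonoff theorem, a continuous self-map of a non-empty compact convex set in a locally convex space has a fixed point. At a fixed point the mass condition holds, and induction on depth shows that the grid is the median tree of $e^u$.

The conditional probabilities of the four children of a node thus have the form $a,\frac12-a,\frac12-a,a$. At depths less than $n$ we have $L_Q(u)=0$, which forces $a=1/4$.

*Step 4: smoothness.* The bumps in $z_k$ have disjoint supports. Scaling in $L^2$ and $H^2$, followed by interpolation and (13), gives

$$\|z_k\|_{H^s}\le C(\tfrac12+\eta)^k(\tfrac12-\eta)^{-sk}|\mathbf c|_k\le C2^{k(s-s_0)}\,2^{k(\sigma-1)}|\mathbf c|_k.$$

Summing over $k<n$ proves both Sobolev bounds. □

*Proof of Theorem 2*

(a) We may assume $s>3/2$. Consider one of the $M^2$ dyadic squares of side $1/M$, with local coordinates $\xi=Mx-i$ and $Y=My-j$. Make the further change of variable

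$$X=\int_0^\xi\kappa(j/M-t)\,dt.$$

This is a smooth increasing bijection of $[0,1]$. Its derivatives and those of its inverse are bounded independently of $j$ and $M$. In the coordinates $(X,Y)$, the density $\kappa(y-Mx)$ becomes proportional to $e^v$, where

$$v=\log\kappa(j/M+Y/M-\xi)-\log\kappa(j/M-\xi).$$

Thus $\|v\|_{C^2}\le C/M$.

Apply Lemma 5 with $s_0=s$ and $n=\infty$ in each square. Transfer the corrections back and add them. This gives a density

$$\tilde f=\kappa(y-Mx)e^{\tilde z},\qquad\tilde z\in H^s(\mathbb R^2),\qquad\|\tilde z\|_\infty\le C/M.$$

Each square still has mass $M^{-2}$. The first $K$ levels of the median tree are therefore dyadic and balanced. All later nodes are balanced by Lemma 5 and invariance under increasing changes of coordinates.

It remains to make the marginals uniform. The marginal densities $\rho_1,\rho_2$ of $\tilde f$ equal $1+O(1/M)$ and belong to $H^s(0,1)\subset C^1$. Their distribution functions $F_1,F_2$ are therefore $C^2$ diffeomorphisms. These fix all multiples of $1/M$, so $F_r(t)=t+O(M^{-2})$. Define

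$$f(F_1(x),F_2(y))=\frac{\tilde f(x,y)}{\rho_1(x)\rho_2(y)}.$$

This density is balanced and has uniform marginals. Also $\log f\in H^s\subset C^{1/2}$. The change of variables moves the argument of $\kappa$ by $O(1/M)$, which proves (6).

(b) The upper bound is Theorem 1. For the lower bound it suffices to take $p=2$, since independent uniform coordinates can be appended.

Fix $s_0\in(3/2,s_*)$. Apply Lemma 5 with $v=\tau xy$ and $\tau=c2^{-n(s-s_0)}$. For small $c$, the resulting normalized density satisfies the bound $B$.

The functions $(v+z)/\tau$ are bounded in $H^{s_0}$, uniformly in $n$, so they are relatively compact in $C(\Omega)$. Since $z$ vanishes on the boundary, their alternating sum over the four corners equals one. No uniform limit of them is therefore additive. By compactness, their $L^2$ distance from the additive functions is bounded below.

Lemma 1 now gives $I_n\ge c\,4^{-n(s-s_0)}$. Take $n$-th roots, let $n\to\infty$, and then let $s_0\uparrow s_*$. □

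**Corollary 1** *Each of conditions (i) and (ii) of Section 5.3 implies additivity for all $u\in H^s([0,1]^2)$ if and only if $s\ge s_*$.*

*Proof of Corollary 1*

The proof that $R_0=0$ in Theorem 1 uses only the geometric conclusions of Lemma 1 and the inequality of Lemma 2. The former hold for dyadic squares. The latter follows from (i) by the same proof, and is trivial under (ii).

Conversely, repeat the proof of Lemma 5 with $v=\tau xy$, $n=\infty$, and all cuts frozen at $1/2$. The fixed point satisfies (i). Replacing $L$ by $D$ in Step 3 gives (ii). In both cases the corner values show that $u$ is not additive. □

### C. The Sample Tree

**Theorem 3** *Let the signal be stationary, with exponentially decaying $\beta$-mixing coefficients and regular state density. There are $c,C>0$, depending on the signal, such that (8) holds with probability tending to one.*

*Proof of Theorem 3*

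Let $P$ and $P_N$ be the true and empirical laws of the state. With probability tending to one, every box $A$ satisfies

$$|P_N(A)-P(A)|\le\sqrt{\varepsilon P(A)}+\varepsilon,\qquad\varepsilon=C\,\frac{\log^2N}{N}. \tag{17}$$

This follows by the usual blocking argument [11]. Divide the time indices into $\ell=\lceil C\log N\rceil$ progressions of step $\ell$. The law of each subsample is within $N^{-2}$, in total variation, of that of an independent sample. Apply Bernstein's inequality to each subsample and each box with corners in $N^{-1}\mathbb Z^p$, take a union bound, and average over subsamples. Every box lies between two such boxes whose probabilities differ by $O(1/N)$.

Assume (17) from now on. Pair each cell $Q$ of the median tree with the sample cell $\hat Q$ having the same address. Let $2^{-k}d_k$ be the largest displacement between corresponding faces at depth $k$, and put $r_k=(2^{pk}\varepsilon)^{1/2}$. We claim that, while $d_k$ and $r_k$ are below a small constant,

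$$d_{k+1}\le2(1+C\omega_k)d_k+Cr_k. \tag{18}$$

Let $m(A)$ be the true median of one coordinate in a box $A$. Let $\rho(t)$ be the integral of $f$ over the section of $A$ on which that coordinate equals $t$. Move the faces linearly from $Q$ to $\hat Q$. All intermediate boxes have sides of order $2^{-k}$, and $u$ oscillates by at most $C\omega_k$ on them.

By implicit differentiation, the derivative of $m$ with respect to an endpoint $t$ in its own coordinate is

$$\frac{\rho(t)}{2\rho(m)}=\frac12+O(\omega_k).$$

For any other face, the derivative is, up to sign, the difference between the integrals of $f$ over the two parts of that face, divided by $2\rho(m)$. This is $O(\omega_k)$ by (9). Hence

$$|m(\hat Q)-m(Q)|\le(1+C\omega_k)2^{-k}d_k.$$

By (17), a coordinate hyperplane has empirical mass at most $\varepsilon$. Again by (17), the slab of $\hat Q$ between $m(\hat Q)$ and the sample median has probability at most $Cr_k2^{-pk}$. Its width is therefore at most $Cr_k2^{-k}$. This proves (18).

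Let $k_N=O(\log N)$ be the largest $k$ for which $(k+1)r_k$ is at most a sufficiently small constant. We have $d_0=0$, $r_{k+1}\ge2r_k$ and $\sum\omega_k<\infty$. Induction in (18) therefore gives $d_k\le Ckr_k$ for $k\le k_N+1$. Together with (17), this yields

$$|P_N(\hat Q)-P(Q)|\le C(k+1)r_k2^{-pk}\qquad(Q\in\mathcal T_k,\ k\le k_N+1). \tag{19}$$

If $f$ is balanced, then $P(Q)=2^{-pk}$. At depths $k\le k_N$, (19) gives

$$\chi^2_{\hat Q}\le CN2^{-pk}(k+1)^2r_k^2=O(\log^4N).$$

By maximality of $k_N$, every deeper cell contains at most $CN2^{-pk_N}=O(\log^4N)$ points. Since always $\chi^2_{\hat Q}\le(2^p-1)N_{\hat Q}$, the first part of (8) follows.

If $f$ is not balanced, apply (19) to the children of one fixed unbalanced node. At that node $\chi^2/N$ converges in probability to a positive constant, which gives the second part. □
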